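\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ED}{\mathbb{E}_{\mathcal{D}}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Null}{\mathbf{Null}}
\newcommand{\Range}{\mathbf{Range}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{ALS: A Pythagorean Convergence Proof for\\ Augmented Lagrangian Sketching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Morshed's linear convergence theorem for \textit{Augmented Lagrangian Sketching} (ALS), with the same hypotheses and the same constants. We write an iteration as one equation with a skew-symmetric matrix and read two facts from it. The primal--dual step is orthogonal to the new error, and its squared length is twice the sketched loss. Pythagoras' theorem then gives the exact decrease of the Lyapunov function. The Woodbury formula, the auxiliary matrix identities and the separate expansions of the primal and dual errors in the original proof are not needed. The rates for \textit{Penalty Sketching} (PS) and for the Ces\`aro averages follow in a few lines each.
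\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times n}$ and $b\in\R^m$ define a consistent linear system, and let $B\in\R^{n\times n}$ be symmetric positive definite. We study two randomized methods that compute the solution nearest to a starting point $x_0$,
\begin{equation}\label{eq:problem}
x^*=\argmin_{x\,:\,Ax=b}\ (x-x_0)^\top B(x-x_0).
\end{equation}
These are the PS and ALS methods of Morshed \cite{als}. The main theorem of that paper, \cite[Theorem 3.6]{als}, states that the primal and dual iterates of ALS converge linearly in mean square for every fixed penalty parameter. We prove it again, together with its two companions \cite[Theorems 3.5 and 3.8]{als}. The argument uses only elementary linear algebra and conditional expectation. Citations serve to give credit, and no proof below depends on one.

\subsection{Related Works}

Strohmer and Vershynin \cite{sv} analyzed the randomized Kaczmarz method through Pythagoras' theorem: each step is orthogonal to the error that remains, so the squared error falls by the squared length of the step. Gower and Richt\'arik \cite{gr} carried this over to the \textit{Sketch \& Project} (SP) method. Richt\'arik and Tak\'a\v{c} \cite{rt} interpreted half the squared SP step as a stochastic loss. We follow the same plan, and we treat singular matrices by the range argument of \cite{sda,rt}.

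\paragraph{Penalty \& Augmented Methods.}
An ALS step is not a projection, and the two earlier analyses known to us proceed by direct calculation. The first, \cite[Theorem 3]{kac}, covers the Kaczmarz case with unit rows, where the dual variable is a scalar. It substitutes the explicit update and expands. The second is the general proof in \cite{als}. It expands the primal and dual errors separately, rewrites them with four auxiliary matrix identities (one of them an instance of the Woodbury formula), and cancels three pairs of terms.

\paragraph{Proximal Methods \& Skew Operators.}
The tools that we use instead are classical. Rockafellar \cite{rock} introduced the proximal method of multipliers as a proximal point iteration on primal--dual pairs, and Lemma \ref{lem:skew} is this viewpoint for a sketched constraint. The orthogonality of a proximal step for a skew operator appears, for example, in Moursi and Vandenberghe \cite[proof of Lemma 5.1]{mv}. The block diagonal structure in \eqref{eq:gram} also underlies the resolvent formula of Brice\~no-Arias and Combettes \cite[Proposition 2.7(v)]{bc}. For one fixed nonsingular bilinear coupling, linear convergence of the proximal point method is well known; see \cite[Theorem 1]{mop}. That result does not cover ALS, whose coupling is random and in general rectangular.

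\subsection{Notation}

For $P\succeq0$ we write $\|y\|_P^2=y^\top Py$. The symbols $\lambda_{\min}$, $\lambda_{\min}^+$ and $\lambda_{\max}$ stand for the smallest, the smallest positive and the largest eigenvalue. Sketches $S\in\R^{m\times p}$ are drawn independently from a distribution $\mathcal D$. The operator $\ED$ averages over one sketch, and $\E$ averages over the whole run. We take the starting point to be deterministic. For a random start independent of the sketches, condition on it and average the resulting bounds.

\paragraph{Contributions.}
The methods, the Lyapunov function, its one-step decrease and the three theorems are due to Morshed \cite{als}. Our contribution is the derivation.
\begin{itemize}
\item We show that the sketched loss of \cite{als} is half the squared length of the primal--dual step. The matrices that define the loss arise as the diagonal blocks of a single product.
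\item The one-step decrease, which is the main calculation in \cite{als}, then becomes Pythagoras' theorem.
\item The PS rate follows by setting the dual variable to zero, with no second calculation.
\end{itemize}

\paragraph{Outline.}
Section \ref{sec:methods} recalls the methods and puts ALS in skew-symmetric form. Section \ref{sec:conv} proves the convergence results; the main one is Theorem \ref{thm:als}. Section \ref{sec:special} works out an example and shows that the bounds can be attained.

\section{Lagrangian Penalty Approaches}\label{sec:methods}

Fix a penalty $\rho>0$ and a symmetric positive definite $G\in\R^{p\times p}$. We keep the notation of \cite{als}.

\begin{definition}\label{def:matrices}
To a sketch $S$ we attach the matrices
\begin{align*}
H&=\Big(\tfrac1\rho G+S^\top AB^{-1}A^\top S\Big)^{-1}, & Z&=A^\top SHS^\top A,\\
F&=\Big(\tfrac1\rho B+A^\top SG^{-1}S^\top A\Big)^{-1}, & W&=S^\top AFA^\top S.
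\end{align*}
\end{definition}

\subsection{Penalty Sketching (PS)}

At each iteration, PS draws a new sketch and sets
\begin{equation}\label{eq:ps}
x_{k+1}=x_k-B^{-1}A^\top SHS^\top(Ax_k-b).
\end{equation}

\subsection{Augmented Lagrangian Sketching (ALS)}

ALS also carries a dual vector, started at any $z_0\in\R^p$. At each iteration it draws a new sketch and obtains $(x_{k+1},z_{k+1})$ from $(x_k,z_k)$ by the map $(x,z)\mapsto(x_+,z_+)$, where
\begin{equation}\label{eq:als}
z_+=H\Big(S^\top(Ax-b)+\tfrac1\rho Gz\Big),\qquad x_+=x-B^{-1}A^\top Sz_+.
\end{equation}
We treat the primal and dual errors as one vector. Put
\[
w=\begin{pmatrix}x-x^*\\ z\end{pmatrix},\quad
w_+=\begin{pmatrix}x_+-x^*\\ z_+\end{pmatrix},\quad
D=\begin{pmatrix}B&0\\0&\frac1\rho G\end{pmatrix},\quad
K=\begin{pmatrix}0&A^\top S\\-S^\top A&0\end{pmatrix}.
\]
Then $D\succ0$ and $K^\top=-K$.

\begin{lemma}\label{lem:skew}
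The step \eqref{eq:als} satisfies $D(w-w_+)=Kw_+$.
\end{lemma}

\begin{proof}
The first block row, $B(x-x_+)=A^\top Sz_+$, is the update of $x$. Multiply the update of $z$ by $H^{-1}$ and use $B^{-1}A^\top Sz_+=x-x_+$ to get
\[
\tfrac1\rho Gz_++S^\top A(x-x_+)=S^\top A(x-x^*)+\tfrac1\rho Gz .
\]
This is the second block row, $\frac1\rho G(z-z_+)=-S^\top A(x_+-x^*)$.
\end{proof}

The convergence results are stated in terms of the following functions.

\begin{definition}\label{def:functions}
The Lyapunov function and the sketched loss are
\[
\V(x,z,\rho)=\|x-x^*\|_B^2+\tfrac1\rho\|z\|_G^2=\|w\|_D^2,\qquad
f_S(x,z,\rho)=\tfrac12\|x-x^*\|_Z^2+\tfrac1{2\rho}\|z\|_W^2 .
\]
The expected loss is $f=\ED[f_S]$.
\end{definition}

The only hypothesis on $\mathcal D$ is the standing one of \cite{als}.

\begin{assumption}\label{ass}
$\Null\big(\ED[SHS^\top]\big)\subseteq\Null(A^\top)$ and $\ED[W]\succ0$.
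\end{assumption}

\section{Convergence Theory}\label{sec:conv}

We begin with the geometry of a single step, which does not require Assumption \ref{ass}.

\begin{lemma}\label{lem:pyth}
For all $x$, $z$ and $S$, the step $d=w-w_+$ satisfies
\[
\V(x,z,\rho)-\V(x_+,z_+,\rho)=\|d\|_D^2=2f_S(x,z,\rho).
\]
\end{lemma}

\begin{proof}
Lemma \ref{lem:skew} says that $Dd=Kw_+$. Hence $w_+^\top Dd=w_+^\top Kw_+=0$, and the first equality is Pythagoras' theorem for $w=w_++d$.

Adding $Kd$ to both sides of $Dd=Kw_+$ gives $(D+K)d=Kw$. Since $K+K^\top=0$,
\begin{equation}\label{eq:gram}
\begin{aligned}
(D+K)D^{-1}(D+K)^\top&=D+KD^{-1}K^\top\\
&=\begin{pmatrix}B+\rho A^\top SG^{-1}S^\top A&0\\0&\frac1\rho G+S^\top AB^{-1}A^\top S\end{pmatrix}.
\end{aligned}
\end{equation}
By Definition \ref{def:matrices}, the two blocks are the inverses of $\frac1\rho F$ and $H$. In particular $D+K$ is invertible, and
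\[
\|d\|_D^2=(Kw)^\top\underbrace{(D+K)^{-\top}D(D+K)^{-1}}_{\operatorname{diag}(F/\rho,\;H)}(Kw)
=\tfrac1\rho\|A^\top Sz\|_F^2+\|S^\top A(x-x^*)\|_H^2 .
\]
The right side is $\frac1\rho\|z\|_W^2+\|x-x^*\|_Z^2=2f_S(x,z,\rho)$.
\end{proof}

The lemma implies $2f_S\le\V$ for every pair $(x,z)$, that is, $Z\preceq B$ and $W\preceq G$. Thus the matrices
\[
\bar Z=B^{-1/2}\,\ED[Z]\,B^{-1/2},\qquad \bar W=G^{-1/2}\,\ED[W]\,G^{-1/2}
\]
exist and have their eigenvalues in $[0,1]$. The constants of \cite{als} are
\begin{align*}
\mu_{\min}&=\lambda_{\min}^+(\bar Z), & \mu&=\min\{\mu_{\min},\lambda_{\min}^+(\bar W)\},\\
\eta_{\max}&=\lambda_{\max}(\bar Z), & \eta&=\max\{\eta_{\max},\lambda_{\max}(\bar W)\}.
\end{align*}
By \eqref{eq:ps} and \eqref{eq:als}, both methods keep $x_k$ in $x_0+\Range(B^{-1}A^\top)$. On that set the loss is comparable to the error.

\begin{lemma}\label{lem:bounds}
Under Assumption \ref{ass} we have $0<\mu\le1$. For $x\in x_0+\Range(B^{-1}A^\top)$ and $z\in\R^p$,
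\begin{gather*}
\mu_{\min}\|x-x^*\|_B^2\le\|x-x^*\|_{\ED[Z]}^2\le\eta_{\max}\|x-x^*\|_B^2,\\
\mu\|z\|_G^2\le\|z\|_{\ED[W]}^2\le\eta\|z\|_G^2 .
\end{gather*}
Consequently $\mu\V\le2f\le\eta\V$ at every such pair.
\end{lemma}

\begin{proof}
Suppose $\ED[Z]y=0$. Then the quadratic form of $\ED[SHS^\top]\succeq0$ vanishes at $Ay$, so $Ay$ lies in its null space. Assumption \ref{ass} gives $A^\top Ay=0$, and hence $Ay=0$. Therefore $y^\top B(x-x_0)=0$ by the choice of $x$, and $y^\top B(x_0-x^*)=0$ by optimality in \eqref{eq:problem}. This shows that $B^{1/2}(x-x^*)$ is orthogonal to $B^{1/2}\Null(\ED[Z])=\Null(\bar Z)$.

Next, $\bar W\succ0$ forces $A\ne0$, so $\bar Z\neq0$ by the implication just proved. Thus $\mu$ is well defined and lies in $(0,1]$. The inequalities follow by expanding $B^{1/2}(x-x^*)$ and $G^{1/2}z$ in orthonormal eigenbases of $\bar Z$ and $\bar W$.
\end{proof}

The theorems now follow. Nonnegative random variables with summable means tend to zero almost surely, so each geometric bound below gives convergence both in mean square and almost surely.

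\begin{theorem}[{\cite[Theorem 3.5]{als}}]\label{thm:ps}
Let Assumption \ref{ass} hold, and put
\[
\mu_0=\lambda_{\min}\big(B^{-1/2}\,\ED[A^\top SHGHS^\top A]\,B^{-1/2}\big),\qquad q=1-\mu_{\min}-\frac{\mu_0}{\rho}.
\]
The PS iterates converge to $x^*$, and for all $k\ge1$,
\[
\E\|x_k-x^*\|_B^2\le q^k\|x_0-x^*\|_B^2,\qquad
\E\|x_k-x^*\|_{\ED[Z]}^2\le\eta_{\max}\,q^k\|x_0-x^*\|_B^2 .
\]
\end{theorem}

\begin{proof}
Write $e_k=x_k-x^*$. The map \eqref{eq:als} sends $(x_k,0)$ to $(x_{k+1},HS^\top Ae_k)$, with $x_{k+1}$ as in \eqref{eq:ps}. Lemma \ref{lem:pyth} therefore reads
\[
\|e_{k+1}\|_B^2=\|e_k\|_B^2-\|e_k\|_Z^2-\tfrac1\rho\|HS^\top Ae_k\|_G^2 .
\]
This holds for any value of $e_k$, so $A^\top SHGHS^\top A\preceq\rho B$ and $\mu_0$ is well defined. Averaging over the new sketch and using Lemma \ref{lem:bounds} gives $\ED\|e_{k+1}\|_B^2\le q\|e_k\|_B^2$. If $e_0=0$, every $e_k$ vanishes. Otherwise the case $k=0$ shows that $q\ge0$, and induction gives the first bound. The second follows from the upper estimate in Lemma \ref{lem:bounds}.
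\end{proof}

\begin{theorem}[{main theorem, \cite[Theorem 3.6]{als}}]\label{thm:als}
Let Assumption \ref{ass} hold. The ALS iterates $(x_k,z_k)$ converge to $(x^*,0)$, and for all $k\ge1$,
\begin{align*}
\E[\V(x_k,z_k,\rho)]&\le(1-\mu)^k\,\V(x_0,z_0,\rho),\\
\E[f(x_k,z_k,\rho)]&\le\frac\eta2\,(1-\mu)^k\,\V(x_0,z_0,\rho).
\end{align*}
\end{theorem}

\begin{proof}
Let $\V_k$ and $f_k$ be the values of $\V$ and $f$ at $(x_k,z_k,\rho)$. The new sketch is independent of $(x_k,z_k)$, so Lemmas \ref{lem:pyth} and \ref{lem:bounds} give
\begin{equation}\label{eq:rec}
\E[\V_{k+1}]=\E[\V_k]-2\,\E[f_k]\le(1-\mu)\,\E[\V_k].
\end{equation}
Induction yields the first bound, and $2f_k\le\eta\V_k$ yields the second.
\end{proof}

\begin{remark}
The algorithm in \cite{als} also allows growing penalties. Let $\rho_0\le\rho_1\le\cdots$ be a deterministic schedule, let Assumption \ref{ass} hold at $\rho_0$, and compute $\mu$ at $\rho_0$. Matrix inversion reverses the positive definite order, so $Z=Z(\rho)$ and $W=W(\rho)$ are nondecreasing in $\rho$, while $\V$ is nonincreasing. Lemma \ref{lem:pyth} at $\rho_k$ then gives
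\[
\V(x_{k+1},z_{k+1},\rho_{k+1})\le\V(x_k,z_k,\rho_k)-\|x_k-x^*\|_{Z(\rho_0)}^2-\tfrac1{\rho_k}\|z_k\|_{W(\rho_0)}^2 .
\]
By Lemma \ref{lem:bounds} and induction, $\E[\V(x_k,z_k,\rho_k)]\le(1-\mu)^k\,\V(x_0,z_0,\rho_0)$.
\end{remark}

We return to a fixed penalty and consider the Ces\`aro averages $\bar x_k=\frac1k\sum_{l=0}^{k-1}x_l$ and $\bar z_k=\frac1k\sum_{l=0}^{k-1}z_l$.\footnote{The statement in \cite{als} omits the factor $1/k$, which its proof uses. It also writes $f$ for the quantity that is $2f$ under Definition \ref{def:functions}. We prove the bound for $2f$, which is the stronger reading.}

\begin{theorem}[{\cite[Theorem 3.8]{als}}]\label{thm:cesaro}
Under Assumption \ref{ass}, the averages of the ALS iterates satisfy, for $k\ge1$,
\[
\E[\V(\bar x_k,\bar z_k,\rho)]\le\frac{\V(x_0,z_0,\rho)}{\mu k},\qquad
2\,\E[f(\bar x_k,\bar z_k,\rho)]\le\frac{\V(x_0,z_0,\rho)}{k}.
\]
\end{theorem}

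\begin{proof}
Lemma \ref{lem:bounds} and the equality in \eqref{eq:rec} give
\[
\mu\sum_{l=0}^{k-1}\E[\V_l]\le2\sum_{l=0}^{k-1}\E[f_l]=\V_0-\E[\V_k]\le\V_0 .
\]
Divide by $k$ and use the convexity of $\V$ and $f$ in $(x,z)$.
\end{proof}

\section{Special Cases}\label{sec:special}

\paragraph{Augmented Kaczmarz.}
Let the rows $a_i^\top$ of $A$ have unit length. Choose $B=I$ and $G=1$, and let $S$ be the $i$th coordinate vector of $\R^m$, with $i$ uniform. Put $\theta=\rho/(1+\rho)$. Then $H=\theta$ and $Fa_i=\theta a_i$, so $Z=\theta a_ia_i^\top$ and $W=\theta$. Assumption \ref{ass} holds because $\ED[SHS^\top]=\frac\theta mI$. Since $A^\top A$ has trace $m$,
\[
\mu=\frac{\rho}{1+\rho}\,\frac{\lambda_{\min}^+(A^\top A)}{m},\qquad \eta=\frac{\rho}{1+\rho}.
\]
Theorem \ref{thm:als} thus contains the rate for linear systems in \cite[Theorem 3]{kac}.

\paragraph{Equality.}
Take $m=n=1$ in this example. Then $\mu=\eta=\theta$ and $2f=\theta\V$, so both bounds of Theorem \ref{thm:als} are equalities for every $k$ and every $\rho$.

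\section{Conclusion}

An ALS step shares two properties with the projection step of SP, once the primal and dual variables are measured together in the norm of the Lyapunov function. It is orthogonal to the error that remains, and its squared length is twice the sketched loss. Both come from $K^\top=-K$. With these two facts, the standard argument for SP proves the three convergence theorems of \cite{als} with their original constants.

\end{document}
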